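# Bias-free reweighting, and the exact threshold for level-free flagging, in robust clusterwise regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust fits of clusterwise regression often end by flagging the units far from the lines and refitting on the others. The available limit theorem treats one such step, taken from the true coefficients. It requires each group to outweigh the foreign units assigned to its line, and it leaves biases due to overlap and contamination. We give a corrected step, and a search for its input, that remove these restrictions and biases. The errors are Gaussian and the outliers are arbitrary beyond the cut-off. For any contamination fraction below one, any overlap and any positive group proportions, the repeated step converges from a fixed neighbourhood of the truth to a root-$n$ consistent, asymptotically normal estimator of the lines and scales. The whole procedure needs no starting value, trimming level or bound on the smallest group. It is consistent whenever the support of the contamination carries less than half of the probability, and at one half no procedure is. With independent outliers it also finds the number of groups and, if the covariates have second moments, estimates the contamination fraction at the root-$n$ rate.

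## 1 Introduction

Clusterwise linear regression describes a sample as $K$ unlabelled groups, each scattered around its own line. A clean unit $u=(x,y)$ of group $k$, where $x\in\mathbb R^d$ contains an intercept, satisfies
$$
y=x^\top\theta_k^0+\sigma_k^0e,\qquad e\sim\mathcal N(0,1)\ \text{independent of }x. \tag{1}
$$
An unknown fraction $\varepsilon$ of the units are outliers. Trimming methods such as TCLUST-REG (García-Escudero et al. 2010) protect the fit by discarding a fraction of the data chosen in advance. Reweighting uses a cut-off $c$ instead: the units more than $c$ estimated scales from their nearest line are flagged, and each line is refitted on the rest. Dotto et al. (2018) developed this idea for robust clustering, and it is the last step of the level-free procedure ESF of Orujov (2026).

The limit theorem for that step is Proposition 2 of Orujov (2026), which summarises Theorem S2 of that paper. It assumes that the outliers lie beyond $c'>c$ scales from the nearest line, and it applies the step once, at $\theta^0$. Let $\eta$ be the probability that a clean unit is nearer to a foreign line than to its own. Let $\nu_k$ be of the order of $\eta+\varepsilon$ relative to the mass assigned to line $k$. If $\nu_k<\frac12$, the scales converge with relative error $O(\nu_k)$, and for bounded covariates the coefficients converge with error $O(\eta)$. The flagged fraction converges to $\varepsilon$ plus a share of the clean units. Four cases are left open there: small groups with $\nu_k\ge\frac12$, an input computed from the data, repetition of the step, and the flagged fraction after the refit. No result is given for a whole procedure.

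Other work covers parts of these questions. For a single uncontaminated regression, Johansen and Nielsen (2013) find the fixed point of iterated flagging, and Jiao (2026) treats instrumental variables. Hennig (2003) uses such fixed points to define clusters. Klooster and Nielsen (2025) show that the median absolute deviation is inconsistent under a fixed fraction of outliers. For several lines, Shen and Sanghavi (2019) analyse iterated trimming at a given level, and Zhang and Hao (2026) bound a robust EM algorithm under conditions that make its population map a contraction. When unrestricted outliers outnumber a group, one must settle for a list of candidates (Dmitriev et al. 2024). The assumption of a clean central region is the "zero assumption" of Efron (2008), who fits one normal law on that region. We know of no earlier result that recovers several overlapping lines without bias under a fixed fraction of unmodelled outliers.

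We use two constructions. The first keeps the nearest-line flagging rule, but replaces the hard labels of the refit by weights that cancel both the truncation and the other groups. The second looks for a fit that explains more than half of the sample, together with a band around each of its own lines. Analytic continuation shows that such a fit shares one line with the truth. The band around that line then forces it to contain every true line, so the size of the smallest group does not enter the condition.

We prove the following.

1. The corrected step is a contraction on a fixed ball around the true parameter. Its fixed point has error $O_P(n^{-1/2})$, with no term in $\eta$ or $\nu_k$, for every $\varepsilon<1$ (Theorem 1).
2. The search followed by the repeated step is consistent and asymptotically normal if the support of the contamination has probability below $\frac12$. With independent outliers, $K$ need not be given (Theorem 2).
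3. The constant $\frac12$ is exact for every $K$, $d$ and $c$ (Proposition 3).
4. We find the limit of the flagged fraction at the final fit, and an asymptotically normal estimator of $\varepsilon$ itself (Theorem 4).

These results concern the procedure of Section 2. They give no guarantee for the subsample search of ESF, and Section 2.1 shows that they fail for the uncorrected step.

## 2 The corrected step and the search for its input

A *fit* is a list $\gamma=(\theta_k,\sigma_k)_{k\le K}$, and $\gamma^0$ is the true one. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$
r_k=y-x^\top\theta_k,\qquad t_k=r_k/\sigma_k,\qquad \varphi_k=\varphi(t_k)/\sigma_k,\qquad \bar\varphi=\textstyle\sum_k\varphi_k .
$$
A *nearest line* of $u$ minimises $|r_k|$. The unit is *flagged* if $|t_k|>c$ for its nearest line, taking the smallest index in a tie. We write $P_n$ for the empirical measure and $\mu g=\int g\,d\mu$.

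### 2.1 Why the plain step cannot be kept

The plain step takes as scale $1.4826$ times the median absolute residual of the units assigned to a line, and refits by least squares. It can fail in two ways when applied at $\theta^0$.

Take horizontal lines at heights $\pm a$, with unit scales, equal weights, a common covariate law and no outliers. The upper line receives the units with $y>0$. As $a\to0$ their residuals tend in law to $|e|$. The limit of the refitted intercept therefore tends to $\mathbb E(|e|\mid|e|\le c)$, about $0.77$ for $c=2.5$, while the true intercept tends to $0$.

Now place outliers at height $b$ above the upper line, and let them outnumber the clean units assigned to it. The median absolute residual is then $b$, so no outlier is flagged, and the refit moves without bound as $b$ grows.

### 2.2 Dual weights

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$ and $1$ on $[1,\infty)$. With $q_k=(1+r_k^2)^{1/2}$, define the *window*
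$$
W_\gamma(u)=\prod_{k}\Bigl[1-\{1-\chi(c^2-t_k^2)\}\prod_{j\ne k}\{1-\chi(q_k-q_j)\}\Bigr]. \tag{2}
$$
Factor $k$ lies in $[0,1]$. It vanishes exactly when $k$ is a nearest line and $|t_k|\ge c$. Thus $W_\gamma$ is a smooth version of the indicator of the unflagged units.

Fix also a positive continuous function $v(x)$ that decays faster than every power of $\|x\|$, such as $e^{-\|x\|}$. It serves as a covariate screen. Let $f(u)\in\mathbb R^{3K}$ have entries
$$
f_{k0}=\varphi_k,\qquad f_{k1}=t_k\varphi_k,\qquad f_{k2}=(t_k^2-1)\varphi_k .
$$
The last two are $\sigma_k$ times the derivatives of $\varphi_k$ in the height $x^\top\theta_k$ and in the scale. Define
$$
G(x)=\int \frac{W_\gamma}{\bar\varphi}\,ff^\top dy,\qquad
B(u)=v(x)\,\frac{W_\gamma}{\bar\varphi}\,\operatorname{adj}G(x)\,f,\qquad
\omega(x)=v(x)\det G(x),
$$
where $\operatorname{adj}$ is the adjugate. By construction,
$$
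\int B f^\top dy=\omega(x)\,I_{3K}\qquad\text{for every }x. \tag{3}
$$
So $B_{k0}$ acts on average as the label of group $k$, while $B_{k1}$ and $B_{k2}$ measure the errors in its height and scale. This holds whatever the proportions of the groups at $x$.

> **Algorithm 1: the corrected reweighting step $T_n$**
>
> *Input:* a fit $\gamma$.
>
> 1. Compute $B(u_i)$ for every unit. Flagged units get $B=0$.
> 2. For each $k$, return
> $$\theta_k+\sigma_k\{P_n(B_{k0}\,xx^\top)\}^{-1}P_n(B_{k1}\,x)\qquad\text{and}\qquad\sigma_k\{1+P_nB_{k2}/P_nB_{k0}\}.$$
> 3. If an inverse does not exist or a new scale is not positive, return $\gamma$ instead.

For $K=1$, $B_{11}$ is a constant multiple of $vW_\gamma t_1$, so a fixed point solves weighted least-squares equations on the unflagged units. Orthogonalising an estimating function against nuisance directions goes back to Neyman (1959). Tai and Aragam (2023) use a related linear inversion to estimate a Gaussian mixture of known variance observed on a known set.

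The same matrix gives an estimator of the contamination. Let $\mathbf e=\int f\,dy=(1,0,0,\dots,1,0,0)^\top$, and let $G^+$ be the Moore–Penrose inverse. For a final fit $\hat\gamma$ put
$$
\beta_\gamma(u)=\frac{W_\gamma}{\bar\varphi}\,\mathbf e^\top G^+f,\qquad \hat\varepsilon=1-P_n\beta_{\bar\gamma}, \tag{4}
$$
where $\bar\gamma$ is $\hat\gamma$ with each coordinate rounded up to a multiple of $n^{-1/3}$. The rounding is Le Cam's discretisation device (van der Vaart 1998, Section 5.7).

### 2.3 Does a fit explain half of the sample?

Let $S_1,S_2,\dots$ list the finite unions of bounded open boxes of $\mathbb R^{d+1}$ with rational vertices. Let $g_1,g_2,\dots$ be dense in the unit ball of $C_0(\mathbb R^{d+1})$. For a fit $\gamma$ with any number of lines and a listed set $S$, put
$$
V_{\gamma,S}(u)=v(x)\bigl[W_\gamma(u)+\min\{1,\operatorname{dist}(u,S^c)\}\bigr],
$$
$$
\Delta_n(\gamma,S)=\min_{(a_{ik})}\ \max_{l\le n}\ \Bigl|\frac1n\sum_{i\le n}\Bigl\{(g_lV_{\gamma,S})(u_i)-\sum_ka_{ik}\int(g_lV_{\gamma,S}\,\varphi_k)(x_i,y)\,dy\Bigr\}\Bigr|. \tag{5}
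$$
The minimum is over $a_{ik}\ge0$ with $\sum_ka_{ik}\le1$, so (5) is a linear programme. It is small when Gaussian groups around the lines of $\gamma$ reproduce the data both on $S$ and on the window of $\gamma$.

Let $\Gamma_{K',j}$ be the set of fits with $K'$ lines, $\|\theta_k\|\le j$ and $1/j\le\sigma_k\le j$.

> **Algorithm 2: the whole procedure**
>
> 1. Run through $j=1,\dots,n$. For each $j$, run through $K'=1,\dots,j$, or take only $K'=K$ if $K$ is given.
> 2. For each $(j,K')$, try every $S\in\{S_1,\dots,S_j\}$ and every $\gamma$ in a fixed finite $1/n$-net contained in $\Gamma_{K',j}$.
> 3. Stop at the first pair with $P_n(S)>\frac12$ and $\Delta_n(\gamma,S)\le n^{-1/3}$, and call its fit $\tilde\gamma$. If there is none, take any fit.
> 4. Apply Algorithm 1 to $\tilde\gamma$, $\lceil\log_2n\rceil$ times, and call the result $\hat\gamma$.
> 5. Return $\hat\gamma$, the fraction $\hat\alpha$ of units flagged at $\hat\gamma$, and $\hat\varepsilon$.

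Accepting the first hypothesis on a list that the data do not contradict is an old device; see Cover (1973).

## 3 Theoretical results

Each unit is clean with probability $1-\varepsilon>0$, independently of the others. The clean units are independent with law $P_0$. Under $P_0$ a unit belongs to group $k$ with probability $\pi_k>0$, has covariates with a law $Q_k$ that may depend on $k$, and follows (1). The clean part of the population is the measure
$$
\Lambda=(1-\varepsilon)P_0=\sum_k\mu_k(dx)\,\varphi_k^0(x,y)\,dy,\qquad \mu_k=(1-\varepsilon)\pi_kQ_k,
$$
where $\varphi^0_k$ is $\varphi_k$ at $\gamma^0$. Its sample version is $\Lambda_n=n^{-1}\sum_{i\text{ clean}}\delta_{u_i}$.

The values of the outliers may depend on $n$ and on the clean units. We call the outliers *independent* when the units are an i.i.d. sample from $P=\Lambda+\varepsilon C$ for some law $C$, as in Orujov (2026). We use four conditions.

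- **(A0)** Let $X^*$ be the set of $x$ at which the pairs $(x^\top\theta^0_k,\sigma^0_k)$ are distinct. For every $k$ and $a\ne0$, $Q_k\{x\in X^*:x^\top a\neq0\}>0$.
- **(A1)** The $\theta_k^0$ are distinct, and $Q_k\{x^\top a=0\}=0$ for every $k$ and $a\ne0$.
- **(A2)** The outliers lie in a fixed closed set $\mathcal Z$ on which $W_{\gamma^0}=0$.
- **(A3)** $\Lambda(\mathcal Z^c)>\frac12$.

Condition (A1) implies (A0). Some restriction on hyperplanes is needed for identifiability even without outliers (Hennig 2000). Condition (A2) says that each outlier is at least $c$ true scales from a nearest line. It is the separation assumed by Orujov (2026), without the margin $c'>c$. For independent outliers we take $\mathcal Z=\operatorname{supp}C$, or $\mathcal Z=\emptyset$ if $\varepsilon=0$. Then (A3) reads $P(\operatorname{supp}C)<\frac12$.

*The repeated reweighting step.* Evaluate $B$ and $\omega$ at $\gamma^0$, and let $\iota(u)$ have the blocks
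$$
\iota_k(u)=\sigma_k^0\Bigl(\bigl\{\mu_k(\omega\,xx^\top)\bigr\}^{-1}B_{k1}(u)\,x,\ \ B_{k2}(u)/\mu_k\omega\Bigr).
$$
Let $n_{\rm in}$ be the number of outliers with $W_{\gamma^0}>0$. Under (A2), $n_{\rm in}=0$.

**Theorem 1.** *Assume (A0). There are positive constants $\delta$, $a$ and $A$, depending only on $P_0,\varepsilon,c,\chi$ and $v$, with the following property. Let $n,\tau\ge1$ and $\rho_n=\sqrt{\tau/n}+n_{\rm in}/n$. With probability at least $1-Ae^{-\tau}$, simultaneously for all values of the outliers with $\rho_n\le a$:*

*(i) $T_n$ maps the ball $\|\gamma-\gamma^0\|\le\delta$ into itself and has exactly one fixed point $\gamma_n^*$ there, and $\|\gamma^*_n-\gamma^0\|\le A\rho_n$.*

*(ii) For every $\gamma$ in the ball,*
$$
\|T_n(\gamma)-\gamma_n^*\|\le\min\bigl\{\tfrac12,\ A(\rho_n+\|\gamma-\gamma_n^*\|)\bigr\}\,\|\gamma-\gamma_n^*\| .
$$

*(iii) If $n_{\rm in}=0$, then $\|\gamma_n^*-\gamma^0-\Lambda_n\iota\|\le A\tau/n$. The function $\iota$ is bounded and $\Lambda\iota=0$.*

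The bounds hold for all inputs in the ball at once, so the input, which includes the scales, may be computed from the same data. Overlap and small groups affect the constants but create no bias. No moment of the covariates is required. Outliers that violate (A2) cost at most a multiple of their proportion.

*The whole procedure.* The search supplies an input in that ball.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $K$ is given or that the outliers are independent. Almost surely, for all large $n$, Algorithm 2 returns $K$ lines and, after relabelling,*
$$
\hat\gamma=\gamma^0+\Lambda_n\iota+O(n^{-1}\log n).
$$
*In particular $\hat\gamma\to\gamma^0$ almost surely, and $\sqrt n(\hat\gamma-\gamma^0)$ converges in law to $\mathcal N\{0,\Lambda(\iota\iota^\top)\}$.*

The limit law does not involve the values of the outliers, and the rate is the parametric one. The outliers may outnumber every group and may form lines of their own.

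Let $\kappa$ be the probability that a clean unit is flagged at $\gamma^0$. Under (A1) and (A2), $\Lambda(\mathcal Z^c)\ge(1-\varepsilon)(1-\kappa)$. Hence (A3) holds whenever the true fit flags less than half of the population. With equal scales $\kappa\le2\Phi(-c)$, so for $c=2.5$ every $\varepsilon\le0.493$ is covered, whatever the values of $K$, $\pi_k$ and $\eta$.

**Proposition 3.** *For every $K$, $d$ and $c$ there is a law $P$ with two representations $P=\Lambda+\varepsilon C$, each with $K$ groups and with no line in common. Both satisfy (A1), (A2) and $P(\operatorname{supp}C)=\frac12$. The fraction $\varepsilon$ can be taken arbitrarily close to $1-1/\{2\Phi(c)\}$.*

No estimator is consistent for both representations, so the strict inequality in (A3) cannot be relaxed. For $c=2.5$ the example needs only $\varepsilon\le0.497$.

*The flagged fraction and the contamination.*

**Theorem 4.** *Let the outliers be independent, and assume (A1) and (A2). Suppose that $\hat\gamma\to\gamma^0$ almost surely and $\hat\gamma-\gamma^0=O_P(n^{-1/2})$, as holds for Algorithm 2 under (A3).*

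*(i) Suppose that $C$-almost every unit is more than $c$ true scales from each of its nearest lines. Then, almost surely, the fraction flagged at $\hat\gamma$ satisfies $\hat\alpha\to\varepsilon+(1-\varepsilon)\kappa$, where $|\kappa-2\Phi(-c)|\le\eta$.*

*(ii) If $P\|x\|^2<\infty$, then $\sqrt n(\hat\varepsilon-\varepsilon)$ converges in law to $\mathcal N(0,\operatorname{Var}_P\beta_{\gamma^0})$, and this variance is finite.*

Part (ii) includes lines of equal scale that cross. There $G(x)$ becomes singular, and the main step of the proof is to show that $\beta_\gamma$ nevertheless stays bounded.

## 4 Discussion

With Gaussian errors and outliers beyond the cut-off, the biases $O(\eta)$ and $O(\nu_k)$ and the condition $\nu_k<\frac12$ come from hard labels and the median scale, and a corrected step avoids them. The one-half condition (A3) applies to every method.

Theorem 2 cannot be uniform in the true parameter. Take $d=1$, a large $b$, and the density proportional to
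$$
0.8\,\varphi(y)+0.1\,\varphi(y-b)+0.1\,\varphi(y+b)\,1\{y<-b/2\},
$$
whose last term is the contamination. This law and its mirror image satisfy (A1)–(A3) with $K=2$. Each is within total variation $0.1\,\Phi(-b/2)$ of the same symmetric mixture of three normal laws. So no method can tell on which side the small group lies until $n$ is of order $1/\Phi(-b/2)$. When outliers imitate a distant group, the only evidence is the tail of the real group near the other lines, and it depends on the errors being exactly Gaussian.

Two further limits apply. With $K$ given and nets of minimal order, the search solves $O(n^{K(d+1)})$ linear programmes, which is polynomial in $n$ but not practical. Whether a fast search such as ESF reaches the ball of Theorem 1 remains open. Also, the weights were chosen for smoothness rather than efficiency, and we report no numerical study.

## Supplement: proofs

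Constants $A$ and $a$ may change from line to line, and $D$ denotes differentiation in $\gamma$.

### S1 Preliminaries

The first lemma uses the argument of Teicher (1963).

**Lemma S1.** *Let the pairs $(m_k,s_k)$ be distinct and let the $p_k$ be polynomials. If $\sum_kp_k(y)\varphi\{(y-m_k)/s_k\}$ vanishes on an interval, then every $p_k$ is zero.*

*Proof.* The sum is analytic, so it vanishes on $\mathbb R$. Suppose some $p_k\ne0$. Among such terms take those with the largest $s_k$, and among these the one with the largest $m_k$. It dominates the others as $y\to\infty$, a contradiction. ∎

**Lemma S2.** *Uniformly for $\gamma$ in a compact set of fits, and with $\sigma_{\min}=\min_k\sigma_k$:*

*(a) $W_\gamma(u)\ge w_0>0$ whenever $\min_k|r_k|\le c\sigma_{\min}/2$;*

*(b) $\|D^pW_\gamma(u)\|\le A(1+\|x\|)^p$ for $p=1,2$;*

*(c) $B$ is smooth in $\gamma$, and $(1+\|x\|)^q\|D^pB(u)\|$ is bounded in $u$ for $p=0,1,2$ and every $q$.*

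*Proof.* (a) Let $|r_l|\le c\sigma_{\min}/2$. Factor $k$ of (2) is at least as large as each value of $\chi$ that occurs in it. If $|t_k|\le3c/4$, it is at least $\chi(7c^2/16)$. Otherwise $|r_k|>3c\sigma_{\min}/4$, so $k\ne l$ and $q_k-q_l$ is bounded below by a positive constant.

(b) The derivatives of $\chi(c^2-t_k^2)$ vanish unless $|t_k|\le c$. The first two derivatives of $r\mapsto(1+r^2)^{1/2}$ are bounded, and $\partial r_k/\partial\theta_k=-x$. The chain rule gives the bound.

(c) The window vanishes for $|y|>A(1+\|x\|)$. On the remaining range, the $t_k$ and their derivatives are bounded by polynomials in $\|x\|$. The ratios $\varphi_k/\bar\varphi$ are the softmax of the numbers $-t_k^2/2-\log\sigma_k$, and the softmax has bounded derivatives of every order. Hence $W_\gamma f/\bar\varphi$, $G$ and $\operatorname{adj}G$ are smooth and, with their derivatives, polynomially bounded in $\|x\|$. The factor $v$ absorbs every polynomial. ∎

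By Lemmas S1 and S2(a), $G(x)$ is positive definite at $\gamma^0$ for $x\in X^*$.

We also need an expansion of the true densities around a fit. The second derivatives of a normal density in its mean and scale have bounded $L^1(dy)$ norms when the scale is bounded below. So, for $\gamma$ near $\gamma^0$, Taylor's formula gives
$$
\varphi_j^0=f_{j0}+\frac{x^\top(\theta_j^0-\theta_j)}{\sigma_j}f_{j1}+\frac{\sigma_j^0-\sigma_j}{\sigma_j}f_{j2}+R_j,\qquad \int|R_j|\,dy\le A(1+\|x\|)^2\|\gamma-\gamma^0\|^2. \tag{S1}
$$

Finally, if $W_{\gamma^0}(u)=0$, then $\gamma^0$ minimises the smooth function $\gamma\mapsto W_\gamma(u)$. Therefore
$$
W_{\gamma^0}(u)=0\quad\Longrightarrow\quad DW_\gamma(u)=0,\quad B(u)=0,\quad DB(u)=0\quad\text{at }\gamma=\gamma^0. \tag{S2}
$$

### S2 Proof of Theorem 1

Let $\Psi_\gamma(u)$ collect the entries of $B_{k0}xx^\top$, $B_{k1}x$, $B_{k0}$ and $B_{k2}$ for all $k$. By Lemma S2(c), $\Psi_\gamma$ and its first two derivatives are bounded in $u$, uniformly for $\gamma$ near $\gamma^0$. Algorithm 1 has the form $T_n(\gamma)=H(\gamma,P_n\Psi_\gamma)$, where $H$ is smooth wherever the inverses exist and the new scales are positive. Put $T(\gamma)=H(\gamma,\Lambda\Psi_\gamma)$ and $h=\|\gamma-\gamma^0\|$.

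*The population map.* Let $M_k=\mu_k(\omega xx^\top)$ and $m_k=\mu_k\omega$, evaluated at $\gamma$. Both are continuous in $\gamma$. At $\gamma^0$ we have $\omega\ge0$ everywhere and $\omega>0$ on $X^*$. So (A0) makes $M_k$ positive definite and $m_k$ positive near $\gamma^0$. Insert (S1) into $\Lambda$ and use (3) and Lemma S2(c). This gives
$$
\begin{aligned}
\Lambda(B_{k0}xx^\top)&=M_k+O(h^2), & \Lambda(B_{k1}x)&=M_k(\theta^0_k-\theta_k)/\sigma_k+O(h^2),\\
\Lambda B_{k0}&=m_k+O(h^2), & \Lambda B_{k2}&=m_k(\sigma^0_k-\sigma_k)/\sigma_k+O(h^2).
\end{aligned}
$$
Hence $T(\gamma)=\gamma^0+O(h^2)$, so $T(\gamma^0)=\gamma^0$ and $DT(\gamma^0)=0$. Taking $h=0$ also gives $\Lambda\iota=0$, and $\iota$ is bounded by Lemma S2(c).

*The sampling error.* Put
$$
\zeta_n=\|(P_n-\Lambda)\Psi_{\gamma^0}\|+\|(P_n-\Lambda)D\Psi_{\gamma^0}\|.
$$
By (S2), the outliers contribute at most $An_{\rm in}/n$ to $\zeta_n$. Apply Hoeffding's inequality to each of the finitely many coordinates. With probability at least $1-Ae^{-\tau}$, the contribution of $\Lambda_n-\Lambda$ is at most $A\sqrt{\tau/n}$. This event does not involve the values of the outliers, and on it $\zeta_n\le A\rho_n$.

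*Contraction.* By the chain rule, $DT_n(\gamma)$ is a fixed smooth function of $(\gamma,P_n\Psi_\gamma,P_nD\Psi_\gamma)$. At the point $(\gamma^0,\Lambda\Psi_{\gamma^0},\Lambda D\Psi_{\gamma^0})$ that function equals $DT(\gamma^0)=0$. The two arguments differ by at most $\zeta_n+Ah$, because $D\Psi$ and $D^2\Psi$ are bounded. So there are $A_1\ge1$ and $\delta_1>0$ such that, when $\zeta_n+h\le\delta_1$,
$$
\|DT_n(\gamma)\|\le A_1(\zeta_n+h),\qquad \|T_n(\gamma^0)-\gamma^0\|\le A_1\zeta_n. \tag{S3}
$$
Take $\delta=\min\{\delta_1/2,\,1/(4A_1)\}$, and take $a$ so small that $\rho_n\le a$ implies $\zeta_n\le\delta/(2A_1)$. On the ball, $\|DT_n\|\le\frac12$ and $\|T_n(\gamma)-\gamma^0\|\le\delta/2+\delta/2$. Banach's theorem gives a unique fixed point, and $\|\gamma_n^*-\gamma^0\|\le2A_1\zeta_n$. This proves (i).

On the segment from $\gamma_n^*$ to $\gamma$, the distance to $\gamma^0$ is at most $2A_1\zeta_n+\|\gamma-\gamma_n^*\|$. Integrating (S3) along the segment proves (ii).

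For (iii), part (ii) at $\gamma=\gamma^0$ gives $\|T_n(\gamma^0)-\gamma_n^*\|\le A\rho_n^2$. If $n_{\rm in}=0$, then $P_n\Psi_{\gamma^0}=\Lambda_n\Psi_{\gamma^0}$. In Algorithm 1 at $\gamma^0$, the quantities inverted are within $A\zeta_n$ of $M_k$ and $m_k$, and the quantities they multiply are at most $A\zeta_n$ in norm. Thus $T_n(\gamma^0)-\gamma^0=\Lambda_n\iota+O(\zeta_n^2)$. ∎

### S3 Proofs of Theorem 2 and Proposition 3

**Lemma S3.** *Assume (A1) and (A2). Let $\gamma'$ be a fit with any number of lines and with densities $\varphi'_j$. Let the $\mu'_j$ be finite measures, and put $F=\sum_j\mu'_j(dx)\,\varphi'_j\,dy$. Suppose that $S$ is open, that $\Lambda(S\cap\mathcal Z^c)>0$, and that*
$$
F=\Lambda\quad\text{on}\quad\mathcal Z^c\cap\bigl(S\cup\{W_{\gamma'}>0\}\bigr). \tag{S4}
$$
*Then $F=\Lambda$, and every pair $(\theta^0_k,\sigma^0_k)$ occurs in $\gamma'$.*

*Proof.* Suppose that $F=\Lambda$ on an open set $O$, and let $X_O$ be the projection of $O$ on the covariates. We claim that $F=\Lambda$ on $X_O\times\mathbb R$, and that every true pair with $\mu_k(X_O)>0$ occurs in $\gamma'$.

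Let $b_k$ and $b_j'$ be densities of $\mu_k$ and $\mu_j'$ with respect to $\lambda=\sum\mu_k+\sum\mu_j'$. For $\lambda$-almost every $x\in X_O$,
$$
\sum_kb_k(x)\varphi_k^0(x,y)=\sum_jb_j'(x)\varphi_j'(x,y)
$$
for $y$ in an interval, and hence for all $y$ by analyticity. This is the first part of the claim. The $b_k$ are nonnegative, so no terms cancel on the left. By Lemma S1, $b_k(x)>0$ therefore implies $(x^\top\theta_k^0,\sigma_k^0)=(x^\top\theta_j',\sigma_j')$ for some $j$. If the $k$th true pair does not occur in $\gamma'$, this confines $x$ to finitely many hyperplanes, and $\mu_k(X_O)=0$ by (A1). The claim follows.

Apply the claim to $O=S\cap\mathcal Z^c$. Since $\Lambda(O)>0$, some true pair, say the $k$th, occurs in $\gamma'$. By Lemma S2(a), for small $\rho>0$ the band $O'=\{|y-x^\top\theta_k^0|<\rho\}$ lies in $\{W_{\gamma'}>0\}$ and in $\{W_{\gamma^0}>0\}\subseteq\mathcal Z^c$. So $F=\Lambda$ on $O'$. The projection of $O'$ is all of $\mathbb R^d$, and a second application of the claim finishes the proof. ∎

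*Proof of Theorem 2.*

*Step 1: the truth passes.* Fix a listed set $S\subseteq\mathcal Z^c$ and a $j$ with $\gamma^0\in\Gamma_{K,j}$. In (5), let $a_{ik}$ be the indicator that unit $i$ is clean and belongs to group $k$. At $\gamma^0$ the outliers contribute zero, because $V_{\gamma^0,S}=0$ on $\mathcal Z$. The summands are then independent, bounded and centred. By Hoeffding's inequality, the maximum in (5) exceeds $n^{-1/3}/2$ with probability at most $2n\exp(-an^{1/3})$, which is summable.

By Lemma S2(b) and the bound $\int\|D\varphi_k\|\,dy\le A(1+\|x\|)$, each summand is Lipschitz on $\Gamma_{K,j}$, uniformly in $u_i$ and $l$. So almost surely, for all large $n$, the net point nearest to $\gamma^0$ has $\Delta_n\le n^{-1/3}$.

The open set $\mathcal Z^c$ is a countable union of rational boxes. By (A3) it contains a listed set $S$ with $\Lambda(S)>\frac12$, and $P_n(S)>\frac12$ for all large $n$. Hence there is a constant $j_0$ such that, almost surely, the search eventually stops at some $j\le j_0$.

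From now on we work on the event of probability one on which the following hold:

- Step 1 holds for all the countably many pairs $(S,j)$ to which it applies.
- $\Lambda_n\to\Lambda$ weakly, and $P_n\to P$ weakly if the outliers are independent.
- $\Lambda_n(E)\to\Lambda(E)$ for $E=\mathcal Z^c$ and for every $E=S_i\cap\mathcal Z^c$.

*Step 2: every limit contains the truth.* Let $\mu_{k,n}=n^{-1}\sum_ia_{ik}\delta_{x_i}$, where $(a_{ik})$ attains the minimum in (5) for the selected pair. These measures have total mass at most one. Any subsequence therefore has a further subsequence along which the selected $(j,K',S)$ is constant, $\tilde\gamma\to\gamma'\in\Gamma_{K',j}$, and each $\mu_{k,n}$ converges vaguely to some $\mu'_k$. Define $F$ from $\gamma'$ and the $\mu_k'$ as in Lemma S3. Define $F_n$ in the same way from $\tilde\gamma$ and the $\mu_{k,n}$.

Let $g$ be continuous with compact support. Since $\Delta_n\to0$, the $g_l$ are dense and $V$ is bounded, we have $(P_n-F_n)(gV_{\tilde\gamma,S})\to0$. The functions $gV_{\tilde\gamma,S}$ and $x\mapsto\int gV_{\tilde\gamma,S}\,\varphi_k\,dy$, with $\varphi_k$ taken at $\tilde\gamma$, are continuous and supported in fixed compact sets. They converge uniformly to their versions at $\gamma'$. Hence
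$$
P_n(gV_{\gamma',S})\to F(gV_{\gamma',S}). \tag{S5}
$$
If $g$ is supported in $\mathcal Z^c$, only clean units contribute to the left side, which then tends to $\Lambda(gV_{\gamma',S})$. Since $V_{\gamma',S}>0$ on $S\cup\{W_{\gamma'}>0\}$, this proves (S4).

All units in $\mathcal Z^c$ are clean, and $P_n(S)>\frac12$. So $\Lambda_n(S\cap\mathcal Z^c)\ge\Lambda_n(\mathcal Z^c)-\frac12$, and (A3) gives $\Lambda(S\cap\mathcal Z^c)>0$. By Lemma S3, $F=\Lambda$ and $\gamma'$ contains the $K$ distinct true pairs. In particular $K'\ge K$.

*Step 3: there are no extra lines.* If $K$ is given, then $K'=K$. If the outliers are independent, (S5) and $F=\Lambda$ give $\varepsilon C(gV_{\gamma',S})=0$ for every $g$. The open set $S$ is then contained in $\mathcal Z^c$. Also $\gamma^0\in\Gamma_{K,j}$, because its pairs occur in $\gamma'$. By Step 1, for large $n$ in the subsequence, a fit with $K$ lines passes with the same $S$ at the same $j$. The search tries fewer lines first, so $K'=K$.

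In both cases $\gamma'$ is a permutation of $\gamma^0$. The subsequence was arbitrary, so $\tilde\gamma$ eventually has $K$ lines and converges to $\gamma^0$ after relabelling.

*Step 4: reweighting.* The map $T_n$ commutes with relabelling. Apply Theorem 1 with $\tau=2\log n$ and $n_{\rm in}=0$. By the Borel–Cantelli lemma its conclusions hold for all large $n$, almost surely. Once $\tilde\gamma$ is in the ball, (ii) gives $\|\hat\gamma-\gamma_n^*\|\le2\delta/n$, and (iii) gives the expansion. Finally, $\Lambda_n\iota$ is an average of bounded, centred, i.i.d. vectors with covariance $\Lambda(\iota\iota^\top)$. ∎

*Proof of Proposition 3.* Choose distinct heights $m_1,\dots,m_K>c$ and a covariate law $Q$ as in (A1). Put
$$
p(y)=K^{-1}\sum_k\varphi(y-m_k),\qquad N=2\int_0^\infty p(y)\,dy>1,
$$
and let $P=Q(dx)\,p(|y|)\,dy/N$ and $\Lambda=Q(dx)\,p(y)\,dy/N$. For $y<0$ we have $p(-y)>p(y)$. So $P-\Lambda$ is a nonnegative measure of mass $\varepsilon=1-1/N$. Its support is $\operatorname{supp}Q\times(-\infty,0]$, which has probability $\frac12$ under $P$. Each point of it is more than $c$ from every line $y=m_k$, so (A2) holds.

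The law $P$ is invariant under $y\mapsto-y$, which gives a second representation with the lines $y=-m_k$. As the $m_k$ decrease to $c$, $N\to2\Phi(c)$. ∎

### S4 Proof of Theorem 4

We use Cartan's closure-of-modules theorem (Gunning and Rossi 1965, Chapter II, Section D), in the following form. Let $\mathcal O$ be the ring of germs of holomorphic functions at a point $z^0$, and let $\mathcal M$ be a submodule of $\mathcal O^q$. If holomorphic $\mathbb C^q$-valued functions with germs in $\mathcal M$ converge uniformly on a neighbourhood of $z^0$, then the germ of their limit is in $\mathcal M$.

**Lemma S4.** *Fix $K$, $\rho>0$ and $0<s_-\le s_+$. Consider the functions*
$$
g(y)=\sum_{k\le K}p_k(y)\,\varphi\{(y-m_k)/s_k\},
$$
*with real polynomials $p_k$ of degree at most two, $m_k\in\mathbb R$ and $s_k\in[s_-,s_+]$. Put $I=\bigcup_k[m_k-\rho,m_k+\rho]$. There is a constant $M$ such that every such $g$ satisfies*
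$$
\sup|g|+\int_{\mathbb R}|g|\le M\int_I|g| .
$$

No separation between the pairs $(m_k,s_k)$ is assumed.

*Proof. Bounded centres.* Put $\lambda=1/(4s_+^2)$. We first show that, if all $|m_k|\le L$, then
$$
|g(y)|\le M_L\,e^{-\lambda y^2}\int_{-\rho}^\rho|g| . \tag{S6}
$$
The functions $e^{\lambda y^2}g$ belong to $C_0(\mathbb R)$. By the uniform boundedness principle, it is enough to find, for each finite signed measure $\nu$, a constant $M_\nu$ such that
$$
\Bigl|\int e^{\lambda y^2}g\,d\nu\Bigr|\le M_\nu\int_{-\rho}^\rho|g| . \tag{S7}
$$
Write $z=(m_k,s_k)_{k\le K}$ and $g=b^\top E(z,\cdot)$, where $b\in\mathbb R^{3K}$ and $E$ has the entries $y^j\exp\{-(y-m_k)^2/(2s_k^2)\}$, $j=0,1,2$. The range of $z$ is compact, so it suffices to prove (S7) for $z$ near a given point $z^0$.

Take a small closed complex polydisc around $z^0$ on which $\operatorname{Re}\{1/(2s_k^2)\}\ge3\lambda/2$. On it, $e^{\lambda y^2}E(z,y)\to0$ uniformly as $y\to\pm\infty$. Consider the holomorphic functions
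$$
J(z)=\int e^{\lambda y^2}E(z,y)\,\nu(dy),\qquad J_\psi(z)=\int\psi(y)E(z,y)\,dy,\quad\psi\in C_c^\infty(-\rho,\rho).
$$
The function $J$ is a uniform limit on the polydisc of functions $J_\psi$, because each of the following operations makes an arbitrarily small error, uniformly in $z$:

1. Restrict $\nu$ to a long bounded interval.
2. Replace the entire function $E(z,\cdot)$ by a Taylor polynomial at $0$. This leaves a finite linear combination of the $\partial_y^iE(z,0)$ with constant coefficients.
3. Replace $\partial_y^iE(z,0)$ by $(-1)^i\int\psi_0^{(i)}(y)E(z,y)\,dy$, for a narrow mollifier $\psi_0$.

By the closure theorem, the germ of $J$ lies in the module generated by the germs of the $J_\psi$. Thus $J=\sum_{i\le N}h_iJ_{\psi_i}$ on a neighbourhood of $z^0$, with bounded holomorphic scalar functions $h_i$. Multiplying by $b^\top$ gives (S7) there, with constant $\sum_i\sup|h_i|\sup|\psi_i|$.

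*Arbitrary centres.* Suppose that the lemma fails, and take a sequence of functions $g\ne0$ along which the ratio of the two sides is unbounded. Pass to a subsequence on which the ratio tends to infinity and each $|m_j-m_k|$ is bounded or tends to infinity. The indices then split into clusters, and $g=\sum_\ell g_\ell$ accordingly.

Let $I_\ell$ be the interval of radius $\rho$ around one centre of cluster $\ell$, and put $N_\ell=\int_{I_\ell}|g_\ell|$. Apply (S6) to each $g_\ell$ after a translation. This gives
$$
\sup|g|+\int_{\mathbb R}|g|\le A\max_\ell N_\ell,\qquad \int_{I_\ell}|g_{\ell'}|\le o(1)\,N_{\ell'}\quad(\ell'\ne\ell).
$$
Integrating $|g|$ over the interval $I_\ell$ with the largest $N_\ell$ gives $\int_I|g|\ge\{1-o(1)\}\max_\ell N_\ell$. The ratio is therefore bounded, a contradiction. ∎

*Proof of Theorem 4(i).* By (A1), almost every clean unit has a unique nearest true line, with $|t_k|\ne c$. For almost every outlier, all nearest true lines have $|t_k|>c$. So the indicator that $u$ is flagged at $\gamma$ is jointly continuous at $(\gamma^0,u)$ for $P$-almost every $u$. Almost surely $\delta_{\hat\gamma}\otimes P_n\to\delta_{\gamma^0}\otimes P$ weakly, and the portmanteau theorem gives $\hat\alpha\to\varepsilon+(1-\varepsilon)\kappa$. Outside an event of $P_0$-probability $\eta$, a clean unit is flagged at $\gamma^0$ exactly when $|e|>c$. Hence $|\kappa-2\Phi(-c)|\le\eta$. ∎

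*Proof of Theorem 4(ii).* Let $\gamma$ be near $\gamma^0$, and fix $x$. If $Gb=0$, then $b^\top f$ vanishes on an interval and hence everywhere, so $b^\top\mathbf e=0$. Thus $\mathbf e$ lies in the range of $G$, and
$$
\int\beta_\gamma f^\top dy=\mathbf e^\top G^+G=\mathbf e^\top. \tag{S8}
$$

*Boundedness.* Put $g=\mathbf e^\top G^+f$ and $N^2=\int g^2\,W_\gamma/\bar\varphi\,dy$. Then $N^2=\mathbf e^\top G^+\mathbf e=\int g\,dy$. Apply Lemma S4 with $m_k=x^\top\theta_k$ and a fixed $\rho\le c\sigma_{\min}/2$. By Lemma S2(a), $W_\gamma/\bar\varphi$ is bounded below on $I$, so the Cauchy–Schwarz inequality gives
$$
\sup|g|+N^2\le M\int_I|g|\le AN .
$$
Hence $N\le A$ and $\sup|g|\le A^2$. Wherever $W_\gamma>0$, we have $\bar\varphi\ge\varphi(c)/\max_k\sigma_k$. Therefore
$$
|\beta_\gamma(u)|\le A\,W_\gamma(u)\qquad\text{for all }u\text{ and all }\gamma\text{ near }\gamma^0. \tag{S9}
$$

*Bias.* Let $h=\|\gamma-\gamma^0\|$. By (S1), (S8) and (S9),
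$$
\Bigl|\int\beta_\gamma\varphi_j^0\,dy-1\Bigr|\le A(1+\|x\|)^2h^2 .
$$
On $\mathcal Z$, (S2), Lemma S2(b) and (S9) give $|\beta_\gamma|\le A(1+\|x\|)^2h^2$. Since $P\|x\|^2<\infty$,
$$
P\beta_\gamma=1-\varepsilon+O(h^2). \tag{S10}
$$

*Fluctuation.* As $\gamma\to\gamma^0$, $\beta_\gamma\to\beta_{\gamma^0}$ $P$-almost everywhere. For clean units this holds because $x\in X^*$ almost surely, and $G$ is invertible there. On $\mathcal Z$ it follows from (S9). By bounded convergence and Chebyshev's inequality,
$$
\sqrt n\,(P_n-P)(\beta_{\gamma_n}-\beta_{\gamma^0})\to0
$$
in probability, for every deterministic sequence $\gamma_n\to\gamma^0$.

With probability tending to one, $\bar\gamma$ is one of the grid points within $An^{-1/3}$ of $\gamma^0$. The number of these points is bounded in $n$, so the last display also holds with $\bar\gamma$ in place of $\gamma_n$. At these points the error in (S10) is $O(n^{-2/3})$. Hence
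$$
\sqrt n(\hat\varepsilon-\varepsilon)=-\sqrt n\,(P_n-P)\beta_{\gamma^0}+o_P(1),
$$
and the central limit theorem applies to the bounded function $\beta_{\gamma^0}$. ∎
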